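# How Large Can Marginal Quasi-$R^2$ Be? Sharp Ceilings in Generalized Linear Mixed Models for Binary Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginal quasi-$R^2$ of Qin et al. (2026) is a squared cosine, which invites reading it on a scale from zero to one. We determine how much of that scale is available for Bernoulli responses with Gaussian random effects. First, under the logit or probit link and any diagonal working covariance, the population value is at most $0.378\ldots$, for every design and random-effects structure. The probit link attains this ceiling. In logistic random-intercept models, the exact ceiling increases strictly with the random-effect variance, from $0.305\ldots$ toward $0.378\ldots$. Second, for these links, the odds $\hat R^2/(1-\hat R^2)$ of the original estimator are $O(\log n)$ uniformly over data sets of size $n$. For the probit link we find their supremum up to an additive constant. Third, for random-intercept models whose inverse link has a bounded, continuous and positive density, we express the supremum over all designs and working covariances through a series in the cumulants of the latent error. Finally, using the true covariance does not restore the scale. In logit and probit random-intercept models with bounded, well-spread predictors, it drives the measure to zero as clusters grow, at rates that we determine.

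**Keywords:** coefficient of determination; binary response; working covariance; normal scale mixtures; cumulants; generalized linear mixed models

## 1 Introduction

A coefficient of determination is usually judged by its distance from one. Qin et al. (2026) recently constructed such a coefficient for generalized linear mixed models (GLMMs). They integrate out the random effects and project a working response under a diagonal information metric, which yields a Pythagorean identity and a ratio in $[0,1]$. However, the metric depends on the regression coefficients. Strengthening an effect lengthens the vector of linear predictors, but it can also shrink the weights with which that length is measured. It is therefore natural to ask how large the ratio can be, and how the answer depends on the random effects and on the working geometry.

Several related results are available for models without random effects. Nagelkerke (1991) rescaled the likelihood-ratio $R^2$ because it cannot reach one for discrete responses. The numerator of quasi-$R^2$ has the form of a Wald noncentrality parameter, from which Cochran et al. (2025) derive effect sizes. Wald statistics can decrease as an effect grows (Hauck & Donner, 1977; Yee, 2022). The closest result is due to Vsevolozhskaya et al. (2020), who bounded the standardized log odds ratio of a $2\times2$ table by $0.6627\ldots$ and checked the bound for logistic regression by simulation. The same maximization and its probit analogue arise in optimal design for a slope (Ford et al., 1992). Thus the two endpoint constants in our Theorem 1 are classical. With clustering, Chaganty and Joe (2004) studied the choice of weight matrix for binary estimating equations, and Waite and Woods (2015) computed designs from approximate information matrices. To our knowledge, earlier work does not determine the effect of marginalization on the ceiling, the range of the sample ratio, or the ceiling over all working covariances.

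We answer these three questions for Bernoulli responses with Gaussian random effects. For links generated by normal scale mixtures, including logit and probit, we show that heterogeneity can only raise the ceiling and cannot raise it past $0.3783$. The estimator can exceed this value, but its own score equation imposes a logarithmic bound on its odds. For random-intercept models, we then identify the best odds over all geometries with the squared norm of a solution to an integral equation, which we solve in terms of cumulants. We also show that, under the true covariance, the measure vanishes in large logit and probit random-intercept clusters with bounded, well-spread predictors.

Section 2 defines the measure for a general working covariance. Section 3 treats diagonal metrics, and Section 4 treats general ones. Section 5 gives a numerical illustration, and Section 6 discusses interpretation and limitations. Proofs are in Appendix A.

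## 2 Quasi-$R^2$ under a General Working Covariance

### 2.1 The Marginal Model

There are $n$ binary responses in $M$ independent clusters. Given random effects $\mathbf u_j\sim N(\mathbf 0,\boldsymbol\Sigma_{\mathbf u})$, the responses are independent, with
$$\Pr(y_i=1\mid \mathbf u)=h(\eta_i+\mathbf z_i^T\mathbf u_{j(i)}),\qquad \eta_i=\mathbf x_i^T\boldsymbol\beta .$$
The design is fixed and contains an intercept. The inverse link $h$ is the distribution function of a latent error $\varepsilon$. Let $Z$ be an independent standard normal variable, with distribution function $\Phi$ and density $\varphi$, and put
$$m_\sigma(\eta):=\mathrm E\,h(\eta+\sigma Z),\qquad \sigma_i^2:=\mathbf z_i^T\boldsymbol\Sigma_{\mathbf u}\mathbf z_i .$$
The marginal mean and its derivative are $m_i=m_{\sigma_i}(\eta_i)$ and $m_i'=m_{\sigma_i}'(\eta_i)$. In a random-intercept model, $\mathbf z_i=1$ and $\sigma_i=\sigma$.

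### 2.2 Population Estimand and Empirical Estimator

A *working covariance* is a positive definite matrix $\mathbf V$ with one diagonal block per cluster. Let $\boldsymbol\Omega=\mathrm{Cov}(\mathbf y)$, and let $\mathbf d(c)$ have entries $(\eta_i-c)m_i'$. Define
$$\mathcal F:=\frac1n\min_c\,\mathbf d(c)^T\mathbf V^{-1}\mathbf d(c),\qquad \mathcal N:=\frac1n\operatorname{tr}(\mathbf V^{-1}\boldsymbol\Omega),\qquad \Lambda:=\frac{\mathcal F}{\mathcal N},\qquad \rho^2:=\frac{\Lambda}{1+\Lambda}.$$
In the metric $\operatorname{diag}(m_i')\mathbf V^{-1}\operatorname{diag}(m_i')$, the quantity $n\mathcal F$ is the squared distance from $\boldsymbol\eta$ to the constant vectors. The quantity $n\mathcal N$ is the expected squared length of the working residual, whose entries are $(y_i-m_i)/m_i'$.

The estimand of Qin et al. (2026) corresponds to the *standard* choice $\mathbf V=\operatorname{diag}\{m_i(1-m_i)\}$, for which $\mathcal N=1$. Their estimator uses a first-stage estimate $\hat{\boldsymbol\Sigma}_{\mathbf u}$ and a root $\hat{\boldsymbol\beta}$ of
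$$\sum_{i=1}^n\mathbf x_i\,\hat m_i'\,\frac{y_i-\hat m_i}{\hat m_i(1-\hat m_i)}=\mathbf 0. \tag{1}$$
It is $\hat R^2=\hat{\mathcal F}/(\hat{\mathcal F}+\hat{\mathcal N})$, where $\hat{\mathcal F}$ is the plug-in signal and
$$\hat{\mathcal N}=\frac1n\sum_{i=1}^n\frac{(y_i-\hat m_i)^2}{\hat m_i(1-\hat m_i)}.$$

### 2.3 Regularity Conditions

Assumption (C1) holds throughout. The other two apply only where stated.

**Assumption (C1) (Smooth Link).** The density $h'$ is bounded, continuous and positive on $\mathbb R$.

**Assumption (C2) (Normal Scale Mixture).** $h(x)=\mathrm E\,\Phi(x/\sqrt S)$ for a random variable $S>0$.

The probit link has $S=1$. The logit link satisfies (C2) with nonconstant $S$ (Andrews & Mallows, 1974).

**Assumption (C3) (Large, Well-Spread Clusters).** All clusters have size $k\to\infty$, and $|\eta_i|\le H$ for a fixed $H$. There is a fixed open interval $J\subset[-H,H]$ such that, in every cluster, each subinterval of $J$ of length $1/\log k$ contains at least $\sqrt k$ of the $\eta_i$.

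For example, (C3) holds for a single covariate with nonzero slope that is equally spaced over a fixed range within each cluster.

## 3 Ceilings under Working Independence

### 3.1 The Population Estimand

Define
$$B(\sigma):=\max_{\eta}\frac{\{\eta\,m_\sigma'(\eta)\}^2}{m_\sigma(\eta)\{1-m_\sigma(\eta)\}},\qquad B_\Phi:=\max_t\frac{t^2\varphi(t)^2}{\Phi(t)\Phi(-t)}=0.6084\ldots$$
The second maximum occurs at $t_*\approx1.575$.

**Theorem 1 (Population Ceiling).** Assume (C2).

(a) If $S$ is constant, then $B(\sigma)=B_\Phi$ for all $\sigma$. Otherwise, $B$ is strictly increasing on $[0,\infty)$ and tends to $B_\Phi$.

(b) For every design, every $(\boldsymbol\beta,\boldsymbol\Sigma_{\mathbf u})$ and every diagonal $\mathbf V$,
$$\Lambda\le B\big(\max_i\sigma_i\big),\qquad\text{and hence}\qquad \rho^2\le\frac{B_\Phi}{1+B_\Phi}=0.378\ldots$$

(c) In a random-intercept model with the standard $\mathbf V$, the set of attainable values of $\Lambda$ is exactly $[0,B(\sigma)]$.

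For the logit link, $B(0)=0.4392\ldots$, which gives the ceiling $0.305\ldots$ in the absence of heterogeneity. Part (b) allows random slopes, and it shows that changing the working variance function cannot remove the ceiling.

**Remark on Signal and Heterogeneity.** Consider two equal groups with $\eta=\pm t$, the logit link and the standard $\mathbf V$. At $\sigma=0$, we have $\rho^2\to0$ as $t\to\infty$. At $\sigma=t/t_*$, the proof of (a) gives $\rho^2\to0.378\ldots$. Thus, with the fixed effects unchanged, adding heterogeneity can move the measure across almost its whole range, from bottom to top. The reduction of signal described in Section 4.1 of Qin et al. (2026) therefore does not hold for all designs.

### 3.2 The Empirical Estimator

Theorem 1 does not bound $\hat R^2$, because $\hat{\mathcal N}$ can be close to zero. Let
$$\lambda:=\max_{t\ge0}\frac{t\varphi(t)}{\Phi(t)}=0.2945\ldots$$

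**Theorem 2 (Sample Ceiling).** Assume that the fitted link satisfies (C2).

(a) For any binary data, any $\hat{\boldsymbol\Sigma}_{\mathbf u}$, any finite root of (1) and any $L\ge2$,
$$\frac{\hat R^2}{1-\hat R^2}\le\lambda L+n\sqrt L\,e^{-L/2}.$$
In particular, for $n\ge3$ these odds are at most $\lambda(2\log n+\log\log n)+1.6$.

(b) For the probit random-intercept model, there are data sets with one covariate whose odds equal $\lambda(2\log n+\log\log n)+O(1)$ as $n\to\infty$, whatever finite value $\hat\sigma$ takes.

The theorem is deterministic and does not assume that the model is correct. Taking $L=13$, $18$ and $32$ shows that $\hat R^2$ is below $0.814$, $0.854$ and $0.910$ for $n=10^2$, $10^3$ and $10^6$, respectively.

## 4 Ceilings under General Working Covariances

### 4.1 The Supremum over All Geometries

Consider a random-intercept model with $\sigma>0$. Let $\kappa_r$ be the $r$-th cumulant of the total latent error $T=\varepsilon+\sigma Z$, and define
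$$K:=\sum_{r=2}^{\infty}\frac{r^2\kappa_r^2}{r!\,\sigma^{2r}} .$$
We set $K=\infty$ if some moment of $T$ does not exist.

**Theorem 3 (Cumulant Formula).** In this model, under (C1), the supremum of $\Lambda$ over all cluster sizes, designs, coefficients and working covariances equals $K$.

**Corollary 1 (Links with a Ceiling in Every Geometry).** In the setting of Theorem 3:

(a) For the probit link, $\sup\rho^2=2/(2+\varrho^2)$, where $\varrho=\sigma^2/(1+\sigma^2)$ is the latent intraclass correlation.

(b) For the logit, complementary log-log and cauchit links, $\sup\rho^2=1$.

(c) Suppose that $\Pr(|\varepsilon|>x)\le\exp(-x^{1+\delta})$ for some $\delta>0$ and all large $x$. Then $\sup\rho^2<1$ if and only if $\varepsilon$ is normal.

The tail condition in (c) cannot be dropped. A normal variable plus an independent Poisson variable has bounded cumulants, and hence finite $K$.

### 4.2 The True Covariance

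The metrics that we use to approach the supremum have nearly rank one in each cluster. A more natural alternative to working independence is $\mathbf V=\boldsymbol\Omega$, for which $\mathcal N=1$.

**Theorem 4 (True Covariance).** Let $\mathbf V=\boldsymbol\Omega$.

(a) Under (C2), $\rho^2\le2/3$ for every design and random-effects structure.

(b) In a probit random-intercept model with fixed $\sigma>0$, under (C3),
$$k\rho^2\longrightarrow2(1+\sigma^{-2})^2 .$$

(c) In a logistic random-intercept model with fixed $\sigma>0$, under (C3),
$$k\rho^2=\exp\left\{\left(\frac{2}{\sigma^2}+o(1)\right)(\log\log k)^2\right\}.$$

In (b) and (c), $\rho^2\to0$ even though the predictor varies within clusters, and the leading terms do not involve $\boldsymbol\beta$. The reason is that averaging the conditional mean curve over shifts of the intercept can imitate a change in its steepness. The true covariance discounts the directions generated by these shifts, and so it also discounts the signal.

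## 5 Numerical Illustration

Table 1 evaluates the standard estimand for two equal groups with marginal success probabilities $p$ and $1-p$. The last row is the proportion of response variance explained by group membership.

**Table 1.** Population quasi-$R^2$ for two equal groups.

| $p$ | 0.70 | 0.90 | 0.95 | 0.99 | 0.999 |
|---|---|---|---|---|---|
| $\rho^2$, logit, $\sigma=0$ | 0.131 | 0.303 | 0.292 | 0.173 | 0.045 |
| $\rho^2$, probit, any $\sigma$ | 0.137 | 0.360 | 0.377 | 0.280 | 0.098 |
| $(2p-1)^2$ | 0.160 | 0.640 | 0.810 | 0.960 | 0.996 |

The Hauck–Donner decline begins near $p=0.917$ in the logit row and $p=0.942$ in the probit row. Under both links, a covariate that predicts 99.9% of outcomes receives a lower score than one that predicts 70%.

## 6 Discussion

For Bernoulli responses under the logit or probit link, the standard population quasi-$R^2$ occupies less than two fifths of the unit interval. Other diagonal metrics do not extend this range. In random-intercept models, general metrics extend it by an amount fixed by the cumulants of the latent error, while the true covariance makes the measure depend strongly on cluster size.

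Several limitations remain. We do not determine the best constant in Theorem 4(a), and we prove sharpness in Theorem 2 only for the probit link. Parts (b) and (c) of Theorem 4 concern the estimand, and the rate in (c) is not intended as a numerical approximation at moderate $k$. The ceilings are also specific to single trials. With $\nu$ binomial trials per observation, the standard signal is multiplied by $\nu$ and $\mathcal N\ge1$, so Theorem 1 gives only $\Lambda\le\nu B_\Phi$.

In applications to binary data, we suggest reporting the ceiling beside the estimate. A value of $0.30$ may be nearly the largest that the model permits. Conversely, a confidence interval lying above $0.379$ is evidence against the fitted logit or probit model, since no correctly specified model of either kind has such an estimand. Dividing by the ceiling would restore the unit range, but it would leave the reversal in Table 1 unchanged.

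## Appendix A: Derivation

### Notation

We write $C$ and $c_0$ for positive constants that may change between occurrences. In a random-intercept model we write $m=m_\sigma$, and $\mathbf m'$ for the vector of the $m_i'$. We represent the random intercept as $u=-\sigma Z$. For a single cluster,
$$\mathbf b^T\boldsymbol\Omega\mathbf b=\operatorname{Var}\Big\{\sum_ib_ih(\eta_i+u)\Big\}+\sum_iv_ib_i^2, \tag{2}$$
where $v_i:=\mathrm E[h(\eta_i+u)\{1-h(\eta_i+u)\}]\in(0,1/4]$. We put
$$I:=\min_c\mathbf d(c)^T\boldsymbol\Omega^{-1}\mathbf d(c),\qquad I_0:=\mathbf d(0)^T\boldsymbol\Omega^{-1}\mathbf d(0)=\sup_{\mathbf b\ne\mathbf 0}\frac{\{\mathbf b^T\mathbf d(0)\}^2}{\mathbf b^T\boldsymbol\Omega\mathbf b},$$
and denote the minimizer by $c_*$. The characteristic function of $T$ is $\chi$.

### Lemma A.1 Comparison at equal marginal probabilities

Assume (C2).

(a) If $m_\sigma(\eta)=\Phi(t)$, then $\eta$ and $t$ have the same sign, and $|\eta|m_\sigma'(\eta)\le|t|\varphi(t)$.

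(b) If $S$ is nonconstant, $0\le\sigma<\tilde\sigma$ and $m_\sigma(\eta)=m_{\tilde\sigma}(\tilde\eta)>1/2$, then $\eta m_\sigma'(\eta)<\tilde\eta m_{\tilde\sigma}'(\tilde\eta)$.

Part (a) expresses the familiar tail ordering of normal scale mixtures (compare Efron & Olshen, 1978). Part (b) uses a single-crossing argument in the manner of Karlin and Novikoff (1963).

**Proof.** By symmetry, it suffices to take $\eta>0$. Define $\ell$ by $\ell(\Phi(t))=t\varphi(t)$. Then $\ell'(\Phi(t))=1-t^2$, so $\ell$ is concave on $[1/2,1)$. With $U=\eta/\sqrt{S+\sigma^2}$,
$$m_\sigma(\eta)=\mathrm E\,\Phi(U),\qquad \eta m_\sigma'(\eta)=\mathrm E\,\ell(\Phi(U)).$$
Jensen's inequality gives (a).

For (b), let $\tilde U=\tilde\eta/\sqrt{S+\tilde\sigma^2}$. Both $\tilde U$ and $U/\tilde U$ are strictly decreasing functions of $S$. Since $\mathrm E\,\Phi(U)=\mathrm E\,\Phi(\tilde U)$, the functions $U$ and $\tilde U$ cross at some $s_0>0$. Call their common value there $U_0$. Concavity and the equality of means give
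$$\mathrm E\,\ell(\Phi(U))-\mathrm E\,\ell(\Phi(\tilde U))\le\mathrm E\big[(1-\tilde U^2)\{\Phi(U)-\Phi(\tilde U)\}\big]=\mathrm E\big[(U_0^2-\tilde U^2)\{\Phi(U)-\Phi(\tilde U)\}\big].$$
The last integrand is negative whenever $S\ne s_0$. $\blacksquare$

### Theorem 1 Population ceiling

**Proof.** Let $f_\sigma(\eta)$ be the function maximized in the definition of $B(\sigma)$. It is even and continuous, with $f_\sigma(0)=0$. By Lemma A.1(a), it is at most $B_\Phi$ and tends to zero as $|\eta|\to\infty$. Its maximum is therefore attained at some $\eta>0$.

If $S$ is constant, rescaling $\eta$ gives $B(\sigma)=B_\Phi$. Otherwise, Lemma A.1(b), applied at a maximizer, gives $B(\sigma)<B(\tilde\sigma)$ for $\sigma<\tilde\sigma$. At $\eta=t_*\sigma$, we have $U\to t_*$ as $\sigma\to\infty$. Bounded convergence then gives $f_\sigma(t_*\sigma)\to B_\Phi$, proving (a).

For (b), take $c=0$ and use (a):
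$$n\mathcal F\le\sum_if_{\sigma_i}(\eta_i)\frac{m_i(1-m_i)}{V_{ii}}\le B\big(\max_i\sigma_i\big)\,n\mathcal N .$$

For (c), take two equal groups at $\pm\eta$. By symmetry the minimizing $c$ is zero, so $\Lambda=f_\sigma(\eta)$. This takes every value in $[0,B(\sigma)]$. $\blacksquare$

### Theorem 2 Sample ceiling

**Proof of (a).** Let $\Phi(t_i)$ be the fitted marginal probability of the outcome actually observed for observation $i$. Put
$$o_i:=\frac{\Phi(-t_i)}{\Phi(t_i)},\qquad a_i:=\frac{(2y_i-1)\hat\eta_i\hat m_i'}{\Phi(-t_i)} .$$
Taking $c=0$ in the signal, and multiplying (1) by $\hat{\boldsymbol\beta}^T$, we obtain
$$n\hat{\mathcal N}=\sum_io_i,\qquad n\hat{\mathcal F}\le\sum_io_ia_i^2,\qquad \sum_io_ia_i=0 .$$
By Lemma A.1(a), $a_i$ has the sign of $t_i$, and $|a_i|\le|t_i|\varphi(t_i)/\Phi(-t_i)$. In particular, $a_i\ge-\lambda$. The last identity in the display forces some $t_i\le0$, so $\sum_io_i\ge1$.

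As in the variance bound of Bhatia and Davis (2000), write
$$\sum_io_ia_i^2=\lambda L\sum_io_i+\sum_io_i(a_i+\lambda)(a_i-L). \tag{3}$$
A term of the last sum can be positive only if $a_i=L+s$ with $s>0$. In that case, the Mills ratio bound $t\varphi(t)/\Phi(-t)\le1+t^2$ gives $t_i\ge\sqrt{a_i-1}\ge1$. Since $t\varphi(t)$ decreases on $[1,\infty)$,
$$o_ia_i\le\frac{t_i\varphi(t_i)}{\Phi(1)}\le0.79\sqrt{a_i}\,e^{-a_i/2}.$$
Now use $1+\lambda/a_i\le1.15$, $a_i\le L(1+s/2)$ and $\max_{s>0}s\sqrt{1+s/2}\,e^{-s/2}<1.08$. The term is at most
$$1.15\times0.79\times1.08\,\sqrt L\,e^{-L/2}<\sqrt L\,e^{-L/2}.$$
Dividing (3) by $\sum_io_i\ge1$ proves the bound. For $L=2\log n+\log\log n$, its second term equals $\sqrt{L/\log n}<1.6$.

**Proof of (b).** Rescaling $\hat{\boldsymbol\beta}$ by $\sqrt{1+\hat\sigma^2}$ shows that $\hat R^2$ does not depend on $\hat\sigma$, so take $\hat\sigma=0$. Equation (1) is then the score equation of a strictly concave probit log-likelihood.

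Let $\tau$ attain the maximum defining $\lambda$, and put $o_*=\Phi(\tau)/\Phi(-\tau)$. For large $n=2n_0+2$, let $t>1$ solve
$$n_0\,t\varphi(t)/\Phi(t)=\lambda o_* .$$
Taking logarithms gives $t^2=2\log n+\log\log n+O(1)$. Use $n_0$ copies each of $(x,y)=(t,1)$ and $(-t,0)$, together with the two observations $(-\tau,1)$ and $(\tau,0)$.

Intercept zero and slope one solve (1), by symmetry and the choice of $t$. The minimizing $c$ is zero. With $a=t\varphi(t)/\Phi(-t)\in[t^2,t^2+1]$,
$$\frac{\hat{\mathcal F}}{\hat{\mathcal N}}=\frac{2o_*(\lambda^2+\lambda a)}{2o_*(1+\lambda/a)}=\lambda a .$$

For odd $n$, append an observation $(x,1)$ and let $x\to\infty$. Its log-likelihood tends to zero uniformly near the previous root, so concavity implies that the new root converges to the previous one. Its contributions to $n\hat{\mathcal F}$ and $n\hat{\mathcal N}$ also vanish. A sufficiently large $x$ therefore changes the odds by less than one. $\blacksquare$

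### Lemma A.2 Representing the signal through the random intercept

Let $\mathcal H$ be the Hilbert space of functions $g$ with $\mathrm E\,g(Z)=0$ and $\|g\|^2:=\mathrm E\,g(Z)^2<\infty$. Define
$$\mathcal Ag(\eta):=\mathrm E[g(Z)h(\eta-\sigma Z)]=\mathrm E[g(Z)\mathbf 1\{T\le\eta\}].$$
The equation
$$\mathcal Ag(\eta)=(\eta-c)m'(\eta)\qquad\text{for all }\eta\in\mathbb R \tag{4}$$
has a solution $(g,c)\in\mathcal H\times\mathbb R$ if and only if $K<\infty$. In that case, the least value of $\|g\|^2$ is $K$, it is attained with $c=\kappa_1$, and $\chi$ extends to an entire function without zeros.

Formally, the solution below is a version of the cumulant expansion in Stein's method (Barbour, 1986).

**Proof.** Expand $g=\sum_{r\ge1}g_r\mathrm{He}_r$ in Hermite polynomials, so that $\|g\|^2=\sum_r r!\,g_r^2$. The series $G(s)=\sum_rg_rs^r$ is then entire. Since $\mathrm E[\mathrm{He}_r(Z)e^{sZ}]=s^re^{s^2/2}$, the derivative of $\mathcal Ag$ has Fourier transform
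$$\mathrm E[g(Z)e^{\mathrm itT}]=\chi(t)G(\mathrm i\sigma t).$$
The derivative of $(\eta-c)m'(\eta)$, taken as a tempered distribution, has transform $-t\chi'(t)+\mathrm ict\chi(t)$. Hence the two sides of (4) differ by a constant exactly when
$$t\chi'(t)=\{\mathrm ict-G(\mathrm i\sigma t)\}\chi(t). \tag{5}$$

Suppose that (4) holds. On each open half-line, (5) is a linear differential equation. Its coefficient extends to an entire function, because $G(0)=0$. Continuity and $\chi(0)=1$ give
$$\chi(t)=\exp\Big\{\mathrm ict-\sum_{r\ge1}g_r(\mathrm i\sigma t)^r/r\Big\}. \tag{6}$$
Thus $\chi$ is entire and has no zeros, and all moments of $T$ exist. Comparing coefficients gives
$$g_r=-\frac{r\kappa_r}{r!\,\sigma^r}\qquad(r\ge2), \tag{7}$$
so $\|g\|^2=g_1^2+K$.

Conversely, let $K<\infty$. Then $|\kappa_r|\le\sigma^r\sqrt{K\,r!}$ for $r\ge2$, so the cumulant series is entire. Its exponential is the moment series, and hence $\mathrm E\cosh(sT)<\infty$ for all real $s$. Therefore (6) holds with $c=\kappa_1$, $g_1=0$ and the coefficients (7), and (5) follows. The constant difference between the two sides of (4) is zero, because the left side vanishes at $-\infty$ and the right side is integrable. $\blacksquare$

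### Lemma A.3 The limit of the cluster signal

Say that a sequence of clusters *fills* an open interval $J$ if the number of linear predictors in each open subinterval of $J$ tends to infinity.

(a) If $K<\infty$, then $\mathbf d(\kappa_1)\mathbf d(\kappa_1)^T\preceq K\boldsymbol\Omega$ in every cluster. In particular, $I\le K$.

(b) If a sequence of clusters fills $\mathbb R$, then $I\to K$. For the probit link, filling any open interval suffices.

**Proof of (a).** Let $g$ be the minimal solution of (4). Then $\mathbf b^T\mathbf d(\kappa_1)=\operatorname{Cov}\{g(Z),\mathbf b^T\mathbf y\}$ for every $\mathbf b$. Apply the Cauchy–Schwarz inequality.

**Proof of (b).** Suppose that $I\le K_0<\infty$ along a subsequence. By (a), it suffices to show that $K\le K_0$. In each cluster, put
$$\mathbf b=\boldsymbol\Omega^{-1}\mathbf d(c_*),\qquad g(Z)=\sum_ib_i\{h(\eta_i-\sigma Z)-m_i\}.$$
By (2),
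$$I=\|g\|^2+\sum_iv_ib_i^2,\qquad (\eta_i-c_*)m'(\eta_i)-\mathcal Ag(\eta_i)=v_ib_i .$$
Hence $\|g\|^2\le K_0$, and the squares of the discrepancies $v_ib_i$ sum to at most $K_0$. Fix $\eta$ in the filled interval. Every neighborhood of $\eta$ contains a diverging number of design points, so we can select design points converging to $\eta$ at which the discrepancy tends to zero.

The functions $\mathcal Ag$ are bounded by $\sqrt{K_0}$ and have Lipschitz constant at most $\sqrt{K_0}\sup h'$. Since $m'$ is continuous and positive, the numbers $c_*$ are bounded. Pass to a subsequence along which $c_*$ converges and $g$ converges weakly. The limits satisfy (4) throughout the filled interval, and the limiting $g$ has $\|g\|^2\le K_0$.

For the probit link, $\Phi$ is bounded and analytic on horizontal strips. Both sides of (4) are then analytic, so the equality extends to $\mathbb R$. In either case, Lemma A.2 gives $K\le K_0$. $\blacksquare$

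### Theorem 3 Cumulant formula

**Proof.** If $K<\infty$, Lemma A.3(a) gives
$$\mathbf d_j(\kappa_1)^T\mathbf V_j^{-1}\mathbf d_j(\kappa_1)\le K\operatorname{tr}(\mathbf V_j^{-1}\boldsymbol\Omega_j)$$
for every cluster $j$. Summing over clusters yields $\Lambda\le K$.

For the reverse inequality, give all clusters the same design, with $I>0$, and let $\mathbf b=\boldsymbol\Omega_j^{-1}\mathbf d_j(c_*)$. Minimality of $c_*$ gives $\mathbf b^T\mathbf m'=0$. Hence $\mathbf b^T\mathbf d_j(c)=\mathbf b^T\boldsymbol\Omega_j\mathbf b=I$ for every $c$. The choice $\mathbf V_j^{-1}=\mathbf b\mathbf b^T+\delta\,\mathrm{Id}$ gives
$$\Lambda\ge\frac{I^2}{I+\delta\operatorname{tr}\boldsymbol\Omega_j}\longrightarrow I\qquad(\delta\downarrow0).$$
Finally, the clusters with $\eta_i=(i-k/2)/\sqrt k$, $1\le i\le k$, fill $\mathbb R$. For these, $I\to K$ by Lemma A.3(b). $\blacksquare$

### Corollary 1 Links with a ceiling in every geometry

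**Proof.** For the probit link, $\kappa_2=1+\sigma^2$ and the higher cumulants vanish. Thus $K=2/\varrho^2$, proving (a).

By Lemma A.2, finite $K$ requires $\mathrm E\,e^{s\varepsilon}<\infty$ for every real $s$. This fails for logistic, Gumbel and Cauchy errors, proving (b).

Under the tail condition in (c), the characteristic function of $\varepsilon$ is entire and of finite order. If $K<\infty$, it has no zeros, so Hadamard's factorization makes it the exponential of a polynomial. Marcinkiewicz's theorem states that a characteristic function of this form has an exponent of degree at most two (Lukacs, 1970). Hence $\varepsilon$ is normal. Conversely, a normal error leaves only one term in $K$. $\blacksquare$

### Lemma A.4 The logistic representation

For the logit link and $\sigma>0$, there is an even integrable function $q$, with $\int q=0$, such that
$$\eta m'(\eta)=\int h(\eta+u)q(u)\,du,\qquad q(u)=-e^{\sigma^2/2-u}+O(e^{-3u/2})\quad(u\to\infty).$$

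**Proof.** Here $\chi(t)=(\pi t/\sinh\pi t)e^{-\sigma^2t^2/2}$. Thus $-t\chi'(t)=(\pi t/\sinh\pi t)\tilde q(t)$, where
$$\tilde q(t):=(\sigma^2t^2+\pi t\coth\pi t-1)e^{-\sigma^2t^2/2}.$$
This is an even Schwartz function that vanishes at zero. Let $q(u)=(2\pi)^{-1}\int e^{\mathrm itu}\tilde q(t)\,dt$. The two sides of the claimed identity vanish at $-\infty$, and their derivatives both have transform $-t\chi'(t)$. They are therefore equal.

For the tail, move the contour to $\operatorname{Im}t=3/2$. The only pole crossed is $t=\mathrm i$, where $\tilde q$ has residue $\mathrm ie^{\sigma^2/2}$. It contributes $-e^{\sigma^2/2-u}$, and the remaining integral is $O(e^{-3u/2})$. $\blacksquare$

### Lemma A.5 Growth of the logistic cluster signal

For the logit link and fixed $\sigma>0$, uniformly over clusters satisfying (C3), both $\log I$ and $\log I_0$ equal $(2/\sigma^2+o(1))(\log\log k)^2$.

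**Proof.** Constants may depend on $H$, $J$ and $\sigma$. For any $\psi(u)=b_0+\sum_ib_ih(\eta_i+u)$, Lemma A.4 and (2) give
$$\mathbf b^T\mathbf d(0)=\int\psi q,\qquad \mathbf b^T\boldsymbol\Omega\mathbf b=\operatorname{Var}\psi(u)+\sum_iv_ib_i^2,\qquad c_0\le v_i\le\tfrac14. \tag{8}$$

**1. Removing the centering.** Gaussian integration by parts gives $\mathbf b^T\mathbf m'=\sigma^{-2}\operatorname{Cov}\{u,\psi(u)\}$. Hence $(\mathbf m')^T\boldsymbol\Omega^{-1}\mathbf m'\le\sigma^{-2}$. Testing $\mathbf d(c_*)$ against one coordinate vector gives $|\eta_1-c_*|m_1'\le\sqrt I/2$, so $|c_*|\le C(1+\sqrt I)$. The triangle inequality gives $\sqrt{I_0}\le\sqrt I+|c_*|/\sigma$. Therefore $I\le I_0\le C(1+I)$, and it suffices to treat $I_0$.

**2. Upper bound.** Choose $b_0$ so that $\mathrm E\,\psi(u)=0$. With $x=\tanh(u/2)$ and $\alpha_i=\tanh(\eta_i/2)$,
$$2h(\eta_i+u)-1=\frac{\alpha_i+x}{1+\alpha_ix}.$$
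Truncating the geometric series gives a polynomial $P$ of degree at most $N$ such that, for all $u$,
$$|\psi(u)-P(x)|\le\tanh(H/2)^N\sqrt k\,\|\mathbf b\|.$$
Take $N=\lceil C\log k\rceil$, so that this error is at most $\|\mathbf b\|$.

Markov's inequality states that $\|P'\|_\infty\le N^2\|P\|_\infty$ on $[-1,1]$. Thus $|P|\ge\|P\|_\infty/2$ on a subinterval of length $1/(2N^2)$. Its middle half corresponds to a $u$-interval of length at least $1/(2N^2)$ on which $|u|\le\log(16N^2)$. That interval has probability at least
$$\omega:=\frac1{2N^2\sigma}\,\varphi\!\left(\frac{\log(16N^2)}{\sigma}\right).$$
It follows that $\|P\|_\infty^2\le4\omega^{-1}\mathrm E\,P(x)^2$, and so
$$\|\psi\|_\infty^2\le C\omega^{-1}\{\operatorname{Var}\psi(u)+\|\mathbf b\|^2\}.$$
By (8) and the integrability of $q$, we have $I_0\le C/\omega$. Hence $\log I_0\le2\sigma^{-2}\log^2N+O(\log N)$.

**3. A rational test function.** Now let $N=\lfloor\delta\log k\rfloor$, where $0<\delta\le|J|/2$ will be chosen below. Divide $J$ into $2N$ equal pieces and retain alternate pieces. By (C3), we can form $\lfloor\sqrt k\rfloor$ disjoint groups of observations, each with one predictor in every retained piece.

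Fix a group, label its predictors $\eta_1<\dots<\eta_N$, and put $s_l=e^{\eta_l}$ and $w=e^{-u}$. Then $h(\eta_l+u)=s_l/(s_l+w)$ and $|s_l-s_{l'}|\ge c_0|l-l'|/N$. Set
$$w_0=\frac{\log^6N}{N^2},\qquad r_l=\sqrt{s_l+w_0},\qquad \zeta=\sqrt{w_0-w}.$$
We use the Chebyshev–Markov rational function (see Borwein & Erdélyi, 1995)
$$f(w):=\frac12\left(\prod_l\frac{r_l+\zeta}{r_l-\zeta}+\prod_l\frac{r_l-\zeta}{r_l+\zeta}\right)=\frac{\prod_l(r_l+\zeta)^2+\prod_l(r_l-\zeta)^2}{2\prod_l(s_l+w)} .$$
The numerator is even in $\zeta$, so it is a polynomial in $w$ of degree $N$. By partial fractions, $f$ is a constant plus a linear combination of the $h(\eta_l+u)$. The numerator is at most $C^N$ at each pole, and
$$\prod_{l'\ne l}|s_l-s_{l'}|\ge(c_0/N)^{N-1}(l-1)!\,(N-l)!\ge C^{-N}.$$
The coefficients are therefore bounded by $C_1^N$, where $C_1$ does not depend on $\delta$.

For $w\ge w_0$, the number $\zeta$ is imaginary, so $|f(w)|\le1$. For $0\le w\le w_0$, we have $f=\cosh\Theta$, where $\Theta(w)=2\sum_l\operatorname{artanh}(\zeta/r_l)$ is decreasing. For large $N$,
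$$\Theta(0)\ge c_0\log^3N,\qquad \Theta(0)-\Theta(w)\le\frac{CNw}{\sqrt{w_0}}\le1\quad\text{when }w\le N^{-2}.$$

**4. Lower bound.** Let $\psi(u)$ be the average of $f(e^{-u})/f(0)$ over the groups. For sufficiently small fixed $\delta$ and large $k$, its coefficients satisfy
$$\|\mathbf b\|^2\le NC_1^{2N}/\lfloor\sqrt k\rfloor\le k^{-1/4}.$$
Put $u_0=-\log w_0$ and $\theta=2\exp(-c_0\log^3N)$. Step 3 gives
$$|\psi|\le\theta\ \text{ on }(-\infty,u_0],\qquad 0\le\psi\le1\ \text{ on }[u_0,\infty),\qquad \psi\ge e^{-1}\ \text{ on }[2\log N,\infty).$$
For large $k$, Lemma A.4 shows that $q<0$ on $[u_0,\infty)$. Hence
$$-\int\psi q\ge e^{-1}\int_{2\log N}^\infty|q|-\theta\int|q|\ge c_0N^{-2}.$$
Also, by (8),
$$\mathbf b^T\boldsymbol\Omega\mathbf b\le\theta^2+\Pr(u\ge u_0)+k^{-1/4}\le3e^{-u_0^2/(2\sigma^2)}.$$
Thus $\log I_0\ge u_0^2/(2\sigma^2)-O(\log N)$. Since $u_0=(2+o(1))\log\log k$, this matches the upper bound. $\blacksquare$

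### Theorem 4 True covariance

**Proof of (a).** Write $y_i=\mathbf 1\{T_i\le\eta_i\}$, where $T_i=\sqrt{S_i}\,Z_i-\mathbf z_i^T\mathbf u_{j(i)}$ and the $S_i$ and $Z_i$ are independent copies of $S$ and $Z$. Given $\mathbf S$, the vector $\mathbf T$ is Gaussian with a nonsingular covariance $\boldsymbol\Gamma$. Thus $Q=\mathbf T^T\boldsymbol\Gamma^{-1}\mathbf T$ is chi-squared with $n$ degrees of freedom, and
$$\mathrm E[Q\mid T_i,\mathbf S]=n-1+T_i^2/\Gamma_{ii}.$$
Since $\int_{-\infty}^a(1-x^2)\varphi(x)\,dx=a\varphi(a)$, we obtain $\operatorname{Cov}(n-Q,y_i)=\eta_im_i'$. As in the Cramér–Rao bound, the Cauchy–Schwarz inequality gives
$$\mathbf d(0)^T\boldsymbol\Omega^{-1}\mathbf d(0)\le\operatorname{Var}Q=2n.$$
Hence $\Lambda=\mathcal F\le2$.

**Proof of (b) and (c).** Since $\mathcal N=1$ and $n=Mk$, the quantity $k\Lambda$ lies between the smallest $I$ and the largest $I_0$ among the clusters. For the probit link, $\kappa_1=0$ and (C3) implies that the clusters fill $J$. Lemma A.3 then gives $k\Lambda\to K=2(1+\sigma^{-2})^2$. For the logit link, apply Lemma A.5. In both cases $\Lambda\to0$, so $\rho^2/\Lambda\to1$. $\blacksquare$
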